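# Almost All Objective Functions Have Linear Chvátal Depth in the 0/1-Cube

Claude

*Autonomous unpublished manuscript*

The depth of an objective function with respect to a polytope is the number of rounds of Gomory–Chvátal cuts after which its linear optimum equals its integer optimum. For polytopes in the $n$-dimensional 0/1-cube, the depth can be of order $n^2$.

We show that this is very rare. For every polytope in the cube that contains an integer point, all but an $e^{-n}$ fraction of the objective functions have depth $O(n)$. This holds for the uniform distribution on the sphere, on $[-1,1]^n$, and on the integral vectors with entries bounded by any given number. If the polytope has $2^{o(n)}$ integer points, then almost all objective functions have depth at most $(1+o(1))n$, and the constant $1$ is best possible.

Once $t$ exceeds a fixed multiple of $n$, the fraction of objective functions of depth greater than $t$ is $e^{-\Omega(t)}$. For the uniform distribution on $[-1,1]^n$, we show that this rate is optimal up to values of $t$ of order $n^2$. Finally, if an arbitrary objective in $[-1,1]^n$ is perturbed by uniform noise of magnitude $\sigma\in[2^{-n},1]$, then the largest possible expected depth is $\Theta(n\log(2/\sigma))$.

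*Mathematics Subject Classification:* 90C10, 90C57, 52B05, 52A23

## 1. Introduction

The cutting-plane procedure of Gomory [13] and Chvátal [7] takes all inequalities with integral coefficients that are valid for a polytope $P$ and rounds down their right-hand sides. Repeating this step gives polytopes $P=P^{(0)}\supseteq P^{(1)}\supseteq\cdots$, which reach the integer hull $P_I$ after finitely many rounds. The number of rounds is the *Chvátal rank* of $P$.

To solve a single integer program one does not need the whole integer hull. Suppose that $P_I\neq\emptyset$. Following Eisenbrand and Schulz [11], call $c\in\mathbb R^n$ *saturated* with respect to $P^{(t)}$ if
$$\max\{cx\mid x\in P^{(t)}\}=\max\{cx\mid x\in P_I\}.$$
The smallest such $t$ is the *depth* of $c$, written $\operatorname{depth}(c)$. The Chvátal rank is the largest depth of a vector.

For $P\subseteq[0,1]^n$, Eisenbrand and Schulz proved that every vector has depth $O(n^2\log n)$ and that an integral vector $c$ has depth at most $n+\|c\|_1$. In particular, integral vectors with bounded entries have linear depth. Rothvoß and Sanità [17] later found vectors of depth $\Omega(n^2)$, and Del Pia [9] recently proved the matching upper bound $O(n^2)$.

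Thus the simplest objective functions need $O(n)$ rounds and the worst ones need $\Theta(n^2)$. In this paper we ask about all the others. *What fraction of the objective functions is saturated after $t$ rounds?*

The question has a geometric form. For almost every direction $c$, the maximum over $P^{(t)}$ is attained at a single vertex, and $c$ is saturated precisely when this vertex is integral. The fraction of unsaturated directions is therefore the sum of the normalized exterior angles of $P^{(t)}$ at its fractional vertices.

**Main Results.** Let $P\subseteq[0,1]^n$ be an arbitrary polytope with $N\geqslant1$ integer points. With logarithms to base $2$, put
$$R=\sqrt{n\log(2N)}\;\log\frac{4n}{\log(2N)}.\tag{1}$$
One always has $R\leqslant 3n$, and $R=o(n)$ if $N=2^{o(n)}$. Let $c$ be uniformly distributed on the unit sphere, on $[-1,1]^n$, or on $\{-\Delta,\dots,\Delta\}^n$ for some integer $\Delta\geqslant1$. Our main result, Theorem 4.4, states that
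$$\Pr\big[\operatorname{depth}(c)>n+C(R+u)\big]\leqslant e^{-u}\qquad\text{for all }u\geqslant0,\tag{2}$$
where $C$ is an absolute constant. It has three consequences, and each comes with a matching lower bound.

First, all but an $e^{-n}$ fraction of the objective functions have depth $O(n)$. So the linear bound that Eisenbrand and Schulz obtained for constant coefficients holds for almost all vectors, whatever the size of their coefficients. If $N=2^{o(n)}$, as for the tours or the matchings of a complete graph, almost all vectors have depth at most $(1+o(1))n$. The constant $1$ cannot be lowered, even for $N=1$.

Second, if $t$ is at least a suitable multiple of $n$, the unsaturated fraction after $t$ rounds is $e^{-\Omega(t)}$. The rate of decay does not depend on the dimension. For $c$ uniform on $[-1,1]^n$, we exhibit polytopes on which this fraction is $e^{-\Theta(t)}$ for all $t$ between a fixed multiple of $n$ and a fixed multiple of $n^2$.

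Third, we determine the smoothed depth, in the sense of Spielman and Teng [19]. An adversary chooses $P$ and a vector in $[-1,1]^n$, and each entry of the vector is then perturbed by an independent uniform number from $[-\sigma,\sigma]$. For large $n$ and $2^{-n}\leqslant\sigma\leqslant1$, the largest expected depth that the adversary can achieve is $\Theta(n\log(2/\sigma))$.

**Related Work.** The first polynomial bound on the rank in the cube is due to Bockmayr, Eisenbrand, Hartmann, and Schulz [5]. Both [5] and [11] saturate a vector by bit-scaling, that is, one binary digit at a time. We keep this plan. We also use a simultaneous induction over faces and right-hand sides (Lemma 3.1). It adapts [11, Lemma 3.1], and similar inductions appear in [4, 10].

The isolation lemma of Mulmuley, Vazirani, and Vazirani [16], in the form given by Beier and Vöcking [3], shows that $O(\log n)$ digits of a random objective usually determine its optimal solution. See [12] for recent work on this kind of stability. Each digit opens an integrality gap of up to $n$. Even if such a gap is closed in $O(n)$ rounds, this approach gives only $O(n\log n)$ rounds for a typical vector, and a failure probability that halves once every $\Theta(n)$ rounds.

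The point of our proof is that, for most $c$, the gaps at *all* scales together add up to $O(n)$. We bound the gap at each scale by a kind of dimension of the set of nearly optimal solutions. This step combines Beck's partial coloring method [2], the digit-by-digit rounding of Lovász, Spencer, and Vesztergombi [14], and the duality of metric entropy [1]. We then bound the sum of these dimensions by a single Jacobian determinant. For this we use a weighted form of the Wills functional, whose Gaussian representation is due to Vitale [20] and whose relation to metric entropy was studied by Mourtada [15].

Borst, Dadush, and Mikulincer [6] used discrepancy to bound integrality gaps of integer programs with random constraints. Here the constraints are arbitrary. To our knowledge, the depth of a random objective function has not been studied before. Our lower bounds adapt constructions of Chvátal, Cook, and Hartmann [8] and of Rothvoß and Sanità [17].

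Section 2 fixes notation and collects the results that we quote. Section 3 gives a deterministic bound on the depth of a vector. In Section 4 we estimate this bound for a random vector and prove (2). Section 5 contains the lower bounds.

## 2. Preliminaries

We write $cx$ for the inner product, $|x|$ for the Euclidean norm, $B$ for the Euclidean unit ball, and $\mathbf e$ for a vector of ones. The symbols $\log$ and $\ln$ denote logarithms to base $2$ and $e$. All constants implied by $O$, $\Omega$, and $\Theta$ are absolute. For symmetric matrices, $H\preceq M$ means that $M-H$ is positive semidefinite.

The *elementary closure* of a nonempty polytope $P$ is
$$P'=\Big\{x\;\Big|\; ax\leqslant\big\lfloor\max_{y\in P}ay\big\rfloor\text{ for all }a\in\mathbb Z^n\Big\}.$$
We set $\emptyset'=\emptyset$ and $P^{(t+1)}=(P^{(t)})'$. The closure of a rational polytope is a rational polytope [18, Chapter 23].

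**Lemma 2.1** ([18, p. 340]). *If $F$ is a face of a rational polytope $P$, then $F'=P'\cap F$.*

Throughout Sections 3 and 4, $P\subseteq[0,1]^n$ is a polytope with $N\geqslant1$ integer points, and
$$h(c)=\max\{cx\mid x\in P_I\}.$$
In proving upper bounds we may assume that $P$ is rational. Indeed, each 0/1-point outside $P$ violates a rational inequality that is valid for $P$. These inequalities define a rational polytope in the cube that contains $P$ and has the same integer hull. Passing to it does not decrease any depth.

Let $\mathcal F_j$ be the set of points of $\{0,\frac12,1\}^n$ with exactly $j$ entries equal to $\frac12$.

**Lemma 2.2** ([8, Lemma 7.2]). *If $1\leqslant j<n$ and a polytope $P$ contains $\mathcal F_j$, then $P'$ contains $\mathcal F_{j+1}$.*

**Proof.** Let $x\in\mathcal F_{j+1}$ and $a\in\mathbb Z^n$. If $x_i=\frac12$, then $x\pm\frac12e_i\in P$. In particular $x\in P$, so $x$ satisfies the cut given by $a$ if $ax$ is an integer. Otherwise $ax+\frac12$ is an integer, and $a_i\neq0$ for some $i$ with $x_i=\frac12$. Then $\max_{y\in P}ay\geqslant ax+\frac12$, and again $x$ satisfies the cut. ∎

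Let $\operatorname{cov}(K,K_1)$ be the least number of translates of $K_1$ that cover $K$. Let $K^\circ=\{y\mid yx\leqslant1\text{ for all }x\in K\}$ be the polar of $K$.

**Theorem 2.3 (Artstein, Milman, and Szarek [1, Theorem 1]).** *There is an absolute constant $\kappa\geqslant1$ such that every convex body $K\subseteq\mathbb R^n$ with $K=-K$ satisfies*
$$\operatorname{cov}(B,\kappa K^\circ)\leqslant\operatorname{cov}(K,B)^\kappa .$$

Finally, for a nonempty compact set $A\subseteq[0,1]^n$ and $q\geqslant2$, let $L(A,q)$ be the natural logarithm of the largest number of points of $A$ whose pairwise distances exceed $\sqrt n/q^2$. The quotient $L(A,q)/\ln q$ will serve as the dimension of $A$ at this resolution.

## 3. An Upper Bound on the Depth

In this section we bound the depth of $c$ in terms of the sets of nearly optimal solutions for $c$. We first show that a gap of $g$ costs $O(g+1)$ rounds, apart from $n$ rounds that are paid only once. We then split integral vectors into two halves in such a way that the resulting gaps are small.

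### 3.1. Lowering Right-Hand Sides

For a finite set $D\subseteq\mathbb Z^n$, let
$$Q(D)=\{x\in[0,1]^n\mid ax\leqslant h(a)\text{ for all }a\in D\}.$$

**Lemma 3.1.** *Let $D_0=\emptyset,D_1,\dots,D_m$ be finite subsets of $\mathbb Z^n$, and let $g_1,\dots,g_m\geqslant0$. Suppose that $ax\leqslant h(a)+g_i$ is valid for $Q(D_{i-1})$ whenever $a\in D_i$. Then every vector in $D_1\cup\dots\cup D_m$ has depth at most $n+2\sum_{i=1}^m(g_i+1)$.*

**Proof.** For $i=1,\dots,m$ in turn, list the polytopes
$$\{x\in[0,1]^n\mid ax\leqslant h(a)+g\text{ for all }a\in D_i\},\qquad g=\lfloor g_i\rfloor,\dots,1,0.$$
Call the resulting sequence $Q_1,\dots,Q_T$, and put $Q_0=[0,1]^n$. Then $T\leqslant\sum_i(g_i+1)$. Each listed inequality $ax\leqslant\beta$ of $Q_s$ is integral and valid for $P_I$, and $ax\leqslant\beta+1$ is valid for $Q_{s-1}$.

We claim that for every $s\geqslant1$, every such inequality, and every $d$-dimensional face $F$ of the cube,
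$$ax<\beta+1\quad\text{on }P^{(d+2s-2)}\cap F.\tag{3}$$
By compactness and Lemma 2.1, the claim for a pair $(d,s)$ implies
$$P^{(d+2s-1)}\cap F\subseteq Q_s.\tag{4}$$

We prove (3) by induction on $d+s$. If $d=0$, then $P\cap F\subseteq P_I$, and (3) holds. Let $d\geqslant1$ and $G=P^{(d+2s-3)}\cap F$. We have $G\subseteq Q_{s-1}$, trivially if $s=1$ and by (4) for $(d,s-1)$ otherwise. Hence $G_0=\{x\in G\mid ax=\beta+1\}$ is a face of $P^{(d+2s-3)}$, possibly empty.

Choose a coordinate $x_p$ that is not constant on $F$. By (3) for $(d-1,s)$, the face $G_0$ contains no point with $x_p=0$ or $x_p=1$. Thus both $x_p\leqslant0$ and $x_p\geqslant1$ are valid for $G_0'$, so $G_0'=\emptyset$. By Lemma 2.1, $P^{(d+2s-2)}$ misses $G_0$. This proves (3).

Taking $F=[0,1]^n$ in (4) shows that $P^{(n+2T)}$ lies in every $Q_s$, and hence in every $Q(D_i)$. ∎

### 3.2. Halving an Integral Vector

Let $a,\xi\in\mathbb Z^n$ with $\xi\equiv a\pmod2$. Then $a^\pm=(a\pm\xi)/2$ are integral and $a=a^++a^-$. Let $x^\pm$ maximize $a^\pm$ over $P_I$. If $a^+,a^-\in D$, then every $x\in Q(D)$ satisfies
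$$ax\leqslant a^+x^++a^-x^-=a\,\frac{x^++x^-}2+\frac{\xi(x^+-x^-)}2\leqslant h(a)+\frac{\xi(x^+-x^-)}2.\tag{5}$$
We give two ways of choosing $\xi$. The first is for short vectors. Put
$$E_i=\{a\in\mathbb Z^n\mid\|a\|_1\leqslant2^i\}.$$

**Lemma 3.2.** *If $i\geqslant1$ and $a\in E_i$, then $ax\leqslant h(a)+\sqrt{2\min\{n,2^i\}\ln N}$ is valid for $Q(E_{i-1})$.*

**Proof.** The number $m$ of odd entries of $a$ is at most $\min\{n,2^i\}$. Divide their indices into pairs and at most one singleton. Associate the vector $\operatorname{sgn}(a_p)e_p-\operatorname{sgn}(a_{p'})e_{p'}$ with a pair $(p,p')$, and the vector $e_p$ with a singleton $p$. Let $\xi$ be the sum of these vectors with independent random signs. Then $\xi\equiv a\pmod 2$ and $\|a^\pm\|_1\leqslant\lceil\|a\|_1/2\rceil$, so $a^\pm\in E_{i-1}$.

For a fixed point $x$ of the cube, $\xi(x-\frac12\mathbf e)$ is a sum of at most $m$ independent symmetric terms of absolute value at most $1$. Therefore $\mathbb E\,e^{\theta\xi(x-\mathbf e/2)}\leqslant e^{\theta^2m/2}$ for all $\theta>0$. Summing over the $N$ integer points of $P$ and using Jensen's inequality, we get
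$$\mathbb E\max_{x\in P_I}\xi(x-\tfrac12\mathbf e)\leqslant\inf_{\theta>0}\Big(\frac{\ln N}\theta+\frac{\theta m}2\Big)=\sqrt{2m\ln N}.$$
The same holds for $-\xi$. So for some choice of signs the last term of (5) is at most $\sqrt{2m\ln N}$. ∎

The second choice is for the case that $x^+$ and $x^-$ are known to lie in a convex set of small dimension. Here we allow $\xi$ to have large entries, and this gains the factor $\ln q$ in the next lemma.

**Lemma 3.3.** *Let $A\subseteq[0,1]^n$ be nonempty, compact, and convex, and let $q\geqslant2$ be a power of $2$. For every $a\in\mathbb Z^n$ there is a vector $\xi\in\mathbb Z^n$ with $\xi\equiv a\pmod2$, $\|\xi\|_1\leqslant10qn$, and*
$$\max_{x,x'\in A}\xi(x-x')=O\Big(\frac{L(A,q)}{\ln q}+\frac nq\Big).$$

**Proof.** Denote the left-hand side by $\|\xi\|_A$. This is a seminorm, and $\|\xi\|_A\leqslant\|\xi\|_1$. Put $L=L(A,q)$ and $\varepsilon=\sqrt n/q^2$.

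The set $A$ is covered by $e^L$ balls of radius $\varepsilon$. Hence the symmetric convex body $K=A-A+\varepsilon B$ is covered by $e^{2L}$ balls of radius $3\varepsilon$. By Theorem 2.3, $B$ is covered by at most $e^{2\kappa L}$ translates of $3\kappa\varepsilon K^\circ$. Consequently, for any $r>0$, the ball $rB$ is a union of at most $e^{2\kappa L}$ sets of $\|\cdot\|_A$-diameter at most $6\kappa\varepsilon r$.

Put $m_0=4\kappa L/\ln q$, and let $V\subseteq\{1,\dots,n\}$ have $m>m_0$ elements. We claim that there is an integral vector $\eta$, supported on $V$, that has at least $m/10$ odd entries and satisfies
$$\|\eta\|_\infty\leqslant q-1,\qquad\|\eta\|_A\leqslant6\kappa\sqrt{mn}/q.\tag{6}$$

The $q^m$ points of $\{0,\dots,q-1\}^V$ lie in the ball of radius $q\sqrt m$. So there is a set $Y$ of at least $q^me^{-2\kappa L}>q^{m/2}$ of them whose $\|\cdot\|_A$-diameter is at most $6\kappa\sqrt{mn}/q$. Let $\nu_i$ be the number of residue classes modulo $2^i$ that meet $Y$. Since $\nu_0=1$ and $\nu_{\log q}=|Y|$, there is an $i$ with $\nu_{i+1}>2^{m/2}\nu_i$. Thus, within some class modulo $2^i$, the points of $Y$ have more than $2^{m/2}$ different residues modulo $2^{i+1}$.

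Fix a point $y\in Y$ in this class, and let $y'$ run through the points of $Y$ in the class. The vectors $(y'-y)/2^i$ are integral, satisfy (6), and have more than $2^{m/2}$ different residues modulo $2$. By the entropy bound on binomial sums, at most $2^{0.47m}$ vectors in $\{0,1\}^m$ have at most $m/10$ ones. The claim follows.

Now start with $a$. As long as the current vector has more than $m_0$ odd entries, apply the claim to the set of their indices and subtract $\eta$. Each step multiplies the number of odd entries by at most $9/10$. Let $\chi$ be the incidence vector of the odd entries that remain at the end, and let $\xi$ be the sum of $\chi$ and all the vectors $\eta$. Then $\xi\equiv a\pmod2$ and $\|\xi\|_1\leqslant n+10(q-1)n$. Moreover,
$$\|\xi\|_A\leqslant m_0+\frac{6\kappa n}q\sum_{i\geqslant0}(9/10)^{i/2}\leqslant\frac{4\kappa L}{\ln q}+\frac{120\kappa n}q.\qquad∎$$

### 3.3. Depth and Nearly Optimal Solutions

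For integers $j\geqslant0$, put
$$q_j=2^{1+\lfloor j/20\rfloor},\qquad\rho_j=30\cdot2^{j/20},\qquad\delta_j=2^{-j}\rho_j.$$
Then $2^{j/20}\leqslant q_j\leqslant2\cdot2^{j/20}$, and therefore
$$\rho_{j+1}+10q_j\leqslant2\rho_j,\qquad\delta_jq_j^9\leqslant2^{14-j/2}.\tag{7}$$
For $c\in\mathbb R^n$, define
$$\begin{aligned}
D_j(c)&=\{a\in\mathbb Z^n\mid\|a-2^jc\|_1\leqslant\rho_jn\},\\
A_j(c)&=\{x\in P_I\mid cx\geqslant h(c)-\delta_jn\},\\
d_j(c)&=L(A_j(c),q_j)/\ln q_j.
\end{aligned}$$
Every maximizer $x\in P_I$ of a vector $a\in D_j(c)$ lies in $A_j(c)$. Indeed, if $x^*$ maximizes $c$ over $P_I$, then
$$2^jc(x^*-x)\leqslant(2^jc-a)(x^*-x)\leqslant\rho_jn.\tag{8}$$

**Proposition 3.4.** *Let $\|c\|_1\leqslant2n$, and let $1\leqslant k\leqslant J$ be integers. Every vector in $D_0(c)\cup\dots\cup D_J(c)$ has depth at most*
$$n+O\Big(k\sqrt{n\log(2N)}+2^{-k/20}n+J+\sum_{j=k}^{J-1}d_j(c)\Big).$$
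*If $A_J(c)$ contains only one integer point, then the same bound holds for every $\tilde c\in\mathbb R^n$ with $\|\tilde c-c\|_\infty\leqslant2^{-J}$.*

**Proof.** Let $i_0=k+5+\lceil\log n\rceil$. The vectors in $D_0(c),\dots,D_k(c)$ have $\ell_1$-norm at most $2^{k+5}n$, so they lie in $E_{i_0}$. We apply Lemma 3.1 to the sequence
$$\emptyset,\;E_0,\;\dots,\;E_{i_0},\;D_{k+1}(c),\;\dots,\;D_J(c).$$

For $E_0$ one can take the gap $g=1$. For $E_1,\dots,E_{i_0}$ we take the gaps from Lemma 3.2. Those with $2^i\leqslant n$ form a geometric progression, and there are $O(k)$ others. So the sets $E_i$ contribute
$$O\big(i_0+k\sqrt{n\ln N}\big)=O\big(k\sqrt{n\log(2N)}\big).$$

Now let $k\leqslant j<J$ and $a\in D_{j+1}(c)$. Choose $\xi$ by Lemma 3.3 with $A=A_j(c)$ and $q=q_j$. By (7),
$$\|a^\pm-2^jc\|_1\leqslant\tfrac12(\rho_{j+1}+10q_j)n\leqslant\rho_jn.$$
Hence $a^\pm\in D_j(c)$, and $x^\pm\in A_j(c)$ by (8). It follows from (5) that
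$$ax\leqslant h(a)+O(d_j(c)+n/q_j)$$
is valid for $Q(D_j(c))$. For $j=k$ it is then also valid for the smaller polytope $Q(E_{i_0})$. Since $\sum_{j\geqslant k}1/q_j=O(2^{-k/20})$, the first assertion follows.

Suppose that $z$ is the only integer point of $A_J(c)$. Every $a\in D_J(c)$ has an integral maximizer, so (8) gives $h(a)=az$. The vector $2^J\tilde c$ is a convex combination of the vectors obtained by rounding its entries up or down. These are within $\ell_\infty$-distance $2$ of $2^Jc$ and thus belong to $D_J(c)$. Once they are all saturated, $\tilde cx\leqslant\tilde cz$ is valid, and $\tilde c$ is saturated too. ∎

## 4. The Depth of a Random Vector

It remains to show that $\sum_jd_j(c)$ is rarely large. For each scale $j$ we construct a convex function whose gradient lies in the cube and whose Hessian is large wherever $d_j$ is large. The bound on the gradients then limits the Hessians at all scales simultaneously.

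### 4.1. Smoothing the Support Function

**Lemma 4.1.** *Let $q\geqslant2$ and $\delta>0$. There are a twice continuously differentiable function $f:\mathbb R^n\to\mathbb R$ and symmetric matrices $H(c)$, continuous in $c$ and with $0\preceq H(c)\preceq I$, such that the following hold for all $c\in\mathbb R^n$.*

1. $\nabla f(c)\in[0,1]^n$.
2. $\nabla^2f(c)\succeq H(c)/(\delta q^9)$.
3. *The set $A=\{x\in P_I\mid cx\geqslant h(c)-\delta n\}$ satisfies*
$$L(A,q)\leqslant1+2n/q+5\ln q\cdot\operatorname{tr}H(c).$$

**Proof.** Let $\pi$ be the nearest-point map onto the polytope $P_I$. It is continuous and piecewise affine. Its Jacobian matrix is almost everywhere the orthogonal projection onto the direction space of a face. For $s>0$, define
$$\psi_s(y)=\max_{x\in P_I}\big(yx-\tfrac12s^2|x|^2\big).$$
The maximum is attained only at $X=\pi(y/s^2)$. Hence $\psi_s(y)$ is continuously differentiable in $(s,y)$, and
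$$\nabla\psi_s=X,\qquad\partial_s\psi_s=-s|X|^2,\qquad\nabla^2\psi_s=s^{-2}\Pi\quad\text{almost everywhere},$$
where $\Pi$ is the Jacobian matrix of $\pi$ at $y/s^2$.

Let $Z$ be a standard Gaussian vector in $\mathbb R^n$. For $b\in\mathbb R^n$ and a random quantity $U$, put
$$\Phi_s(b)=\ln\mathbb E\,e^{\psi_s(b+sZ)},\qquad\langle U\rangle_{s,b}=\frac{\mathbb E\,[U\,e^{\psi_s(b+sZ)}]}{\mathbb E\,e^{\psi_s(b+sZ)}}.$$
Inside these averages, $X$ and $\Pi$ are evaluated at $y=b+sZ$. The function $e^{\psi_s}$ has a locally Lipschitz gradient, and it and its first two derivatives grow at most exponentially. We may therefore differentiate under the expectation and integrate by parts. The averages below are continuous in $(s,b)$, as one sees by taking $y/s^2$ as the variable of integration.

Differentiating with respect to $b$ gives
$$\nabla\Phi_s=\langle X\rangle\in P_I,\qquad
\nabla^2\Phi_s=\langle XX^T\rangle-\langle X\rangle\langle X\rangle^T+s^{-2}\langle\Pi\rangle\succeq s^{-2}\langle\Pi\rangle.\tag{9}$$
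Gaussian integration by parts gives $\langle ZX\rangle=s^{-1}\operatorname{tr}\langle\Pi\rangle+s\langle|X|^2\rangle$. Therefore
$$\partial_s\Phi_s=\langle ZX-s|X|^2\rangle=s^{-1}\operatorname{tr}\langle\Pi\rangle.\tag{10}$$

Now put $\tau=\delta q$ and
$$f(c)=\frac\tau{5\ln q}\int_{1/q}^{q^4}\Phi_s(c/\tau)\,\frac{ds}s,\qquad
H(c)=\frac1{5\ln q}\int_{1/q}^{q^4}\langle\Pi\rangle_{s,c/\tau}\,\frac{ds}s.$$
The measure $ds/(5s\ln q)$ has total mass $1$ on this interval, and $s^{-2}\geqslant q^{-8}$ there. So $0\preceq H(c)\preceq I$, and the first two assertions follow from (9).

For the third, let $b=c/\tau$. By (10),
$$5\ln q\cdot\operatorname{tr}H(c)=\Phi_{q^4}(b)-\Phi_{1/q}(b).\tag{11}$$
We estimate the two terms on the right. With $Z_i^+=\max\{Z_i,0\}$ we have $\psi_s(b+sZ)\leqslant h(b)+s\sum_iZ_i^+$. For $s\leqslant1$, Jensen's inequality gives $\mathbb E\,e^{sZ_i^+}\leqslant(\frac12+\sqrt e)^s\leqslant e^s$. Hence
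$$\Phi_{1/q}(b)\leqslant h(b)+n/q.\tag{12}$$

Next let $s=q^4$, and let $x_1,\dots,x_m\in A$ have pairwise distances greater than $\sqrt n/q^2$, where $\ln m=L(A,q)$. Then $bx_i\geqslant h(b)-n/q$ for each $i$. If $\varphi$ is the density of $Z$, then for all $z\in\mathbb R^n$,
$$\varphi(z)\,e^{\psi_s(b+sz)}\geqslant\varphi(z)\,e^{bx_i+szx_i-s^2|x_i|^2/2}=e^{bx_i}\varphi(z-sx_i).$$
The balls of radius $2\sqrt n$ around the points $sx_i$ are disjoint, because $q^2\geqslant4$. Also $\Pr[|Z|\leqslant2\sqrt n]\geqslant3/4$ by Markov's inequality. Integrating the $i$-th inequality over the $i$-th ball and summing, we obtain
$$\Phi_{q^4}(b)\geqslant h(b)-n/q+L(A,q)+\ln(3/4).$$
Together with (11) and (12), this proves the third assertion. ∎

### 4.2. All Scales at Once

In this subsection, $W$ is a convex body containing $[-1,1]^n$, and $c$ is uniformly distributed in $W$.

**Proposition 4.2.** *Let $1\leqslant k\leqslant J$ be integers and $u\geqslant0$. With probability at least $1-e^{-u}$,*
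$$\sum_{j=k}^{J-1}d_j(c)=O\big(2^{-k/20}n+J+u\big).$$

**Proof.** Sums over $j$ run from $k$ to $J-1$. Let $f_j$ and $H_j$ be given by Lemma 4.1 for $q=q_j$ and $\delta=\delta_j$. Put $\lambda_j=2^{14-j/4}$ and $\Lambda=\sum_j\lambda_j=O(2^{-k/4})$. Consider the map
$$\Gamma(c)=c+\sum_j\lambda_j\nabla f_j(c).$$
It is the gradient of a strictly convex function, so it is injective. It maps $W$ into $W+\Lambda[0,1]^n\subseteq(1+\Lambda)W$. By the change of variables formula, its Jacobian matrix $D\Gamma$ satisfies
$$\mathbb E\det D\Gamma(c)\leqslant(1+\Lambda)^n\leqslant e^{\Lambda n}.\tag{13}$$

Fix $c$, and put $M_j=I+\sum_{i=k}^{j-1}2^{i/4}H_i$ for $k\leqslant j\leqslant J$. By (7) and the second part of Lemma 4.1, $D\Gamma\succeq M_J$. Since $H_i\preceq I$ and $1<1/(2^{1/4}-1)<6$, summing the geometric series gives $M_j\preceq6\cdot2^{j/4}I$. Thus
$$\frac{\det M_{j+1}}{\det M_j}=\det\big(I+2^{j/4}H_j^{1/2}M_j^{-1}H_j^{1/2}\big)\geqslant\det(I+H_j/6)\geqslant e^{\operatorname{tr}H_j/7}.$$
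The last step uses $\ln(1+x/6)\geqslant x/7$ for $0\leqslant x\leqslant1$. Multiplying over $j$ and using (13), we get
$$\mathbb E\exp\Big(\frac17\sum_j\operatorname{tr}H_j(c)\Big)\leqslant e^{\Lambda n}.$$
By Markov's inequality, $\sum_j\operatorname{tr}H_j(c)\leqslant7(\Lambda n+u)$ with probability at least $1-e^{-u}$. Finally, the third part of Lemma 4.1 gives $d_j(c)=O(1+n/q_j+\operatorname{tr}H_j(c))$. ∎

To know at which scale we can stop, a crude form of the isolation lemma is enough.

**Lemma 4.3.** *The probability that $A_J(c)$ contains more than one integer point is at most $eN^2n^2\delta_J$.*

**Proof.** Let $v$ be the difference of two distinct integer points of $P$. If both lie in $A_J(c)$, then $c$ lies in the set $W_v=\{y\in W\mid|yv|\leqslant\delta_Jn\}$. Choose $i$ with $v_i=\pm1$, and translate $W_v$ along $e_i$ by all multiples of $2\delta_Jn$ that lie in $[0,1/n]$. There are at least $1/(2\delta_Jn^2)$ such translates. They have disjoint interiors and lie in $(1+1/n)W$, whose volume is at most $e\operatorname{vol}W$. Hence $\Pr[c\in W_v]\leqslant2e\delta_Jn^2$. There are at most $N^2/2$ pairs of integer points. ∎

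### 4.3. The Tail Bound

**Theorem 4.4.** *There is an absolute constant $C$ with the following property. Let $P\subseteq[0,1]^n$ be a polytope with $N\geqslant1$ integer points, and define $R$ by (1). Let $c$ be uniformly distributed on the unit sphere, on $[-1,1]^n$, or on $\{-\Delta,\dots,\Delta\}^n$ for an integer $\Delta\geqslant1$. Then for all $u\geqslant0$,*
$$\Pr\big[\operatorname{depth}(c)>n+C(R+u)\big]\leqslant e^{-u}.$$

**Proof.** Put $\beta=\log(2N)/n$, so that $1/n\leqslant\beta\leqslant2$ and $R=n\sqrt\beta\,\log(4/\beta)\geqslant\sqrt n$. Let $k=\lceil10\log(4/\beta)\rceil$, and let $J\geqslant k$ be the least integer with $eN^2n^2\delta_J\leqslant e^{-u-1}$. Then
$$k\sqrt{n\log(2N)}=O(R),\qquad2^{-k/20}n\leqslant R,\qquad J=O(k+\log(2Nn)+u)=O(R+u).$$

First let $c$ be uniform in a convex body $W$ with
$$[-1,1]^n\subseteq W\subseteq\{y\mid\|y\|_1\leqslant2n\}.$$
Apply Proposition 4.2 with $u+1$ in place of $u$, and Lemma 4.3. With probability at least $1-e^{-u}$, we have $\sum_{j=k}^{J-1}d_j(c)=O(R+u)$, and $A_J(c)$ contains exactly one integer point. In this event, Proposition 3.4 shows that every vector in
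$$D_0(c)\cup\dots\cup D_J(c)\cup\{\tilde c\mid\|\tilde c-c\|_\infty\leqslant2^{-J}\}\tag{14}$$
has depth at most $n+O(R+u)$.

The set (14) contains $c$, so the choice $W=[-1,1]^n$ settles the second distribution. The choice $W=\sqrt n\,B$ settles the first, since depth is invariant under positive scaling.

For the third, choose the integer $p\geqslant0$ with $\theta=2^{-p}(\Delta+\frac12)\in[1,2)$, and take $W=[-\theta,\theta]^n$. The integral vector $a$ nearest to $2^pc$ is uniformly distributed on $\{-\Delta,\dots,\Delta\}^n$. If $p\leqslant J$, then $a\in D_p(c)$. If $p>J$, then $\|2^{-p}a-c\|_\infty\leqslant2^{-J}$. In either case a positive multiple of $a$ lies in (14). ∎

If $N=2^{o(n)}$, the choice $u=\sqrt n$ gives depth at most $(1+o(1))n$ with probability $1-o(1)$. For arbitrary $N$ we obtain the following.

**Corollary 4.5.** *Let $P\subseteq[0,1]^n$ be a polytope with $P_I\neq\emptyset$, and put $C_1=1+4C$.*

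1. *If $c$ has one of the distributions in Theorem 4.4 and $t\geqslant C_1n$, then $\Pr[\operatorname{depth}(c)>t]\leqslant e^{-t/C_1}$.*
2. *If $c_0\in[-1,1]^n$, $0<\sigma\leqslant1$, and $c$ is uniform in $c_0+[-\sigma,\sigma]^n$, then $\mathbb E\operatorname{depth}(c)=O(n\log(2/\sigma))$.*

**Proof.** For the first part, take $u=t/C_1$ and use $R\leqslant3n$. In the second part, $c/2$ lies in $[-1,1]^n$, and its density is at most $(2/\sigma)^n$ times the uniform density. So for every $u\geqslant0$ its depth exceeds $n+C(3n+n\ln(2/\sigma)+u)$ with probability at most $e^{-u}$. ∎

## 5. Matching Lower Bounds

We first show that the leading term $n$ in Theorem 4.4 is correct.

**Proposition 5.1.** *The polytope $P=\operatorname{conv}(\{0\}\cup\mathcal F_1)$ has exactly one integer point. If $c$ has one of the distributions in Theorem 4.4 and $1\leqslant r<n$ is an integer, then*
$$\Pr[\operatorname{depth}(c)\geqslant n-r]\geqslant1-4n/r^2.$$

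**Proof.** The 0/1-points are extreme points of the cube, so $P_I=\{0\}$. By Lemma 2.2, $P^{(n-r-1)}$ contains $\mathcal F_{n-r}$. Take the point of $\mathcal F_{n-r}$ whose first $r$ entries are $1$ or $0$ according to whether $c_i$ is positive or not. Its objective value is $Y/2$, where
$$Y=\sum_{i=1}^nc_i+\sum_{i=1}^r|c_i|.$$
So $\operatorname{depth}(c)\geqslant n-r$ whenever $Y>0$.

By scaling, a uniform point of the sphere may be replaced by a standard Gaussian vector. In all three cases the entries of $c$ are then independent, identically distributed, and symmetric, and $\mathbb Ec_1^2\leqslant2\mu^2$ for $\mu=\mathbb E|c_1|$. Thus $Y$ has mean $r\mu$ and variance at most $4n\mu^2$. Chebyshev's inequality completes the proof. ∎

To show that the rate of decay is optimal, we need a whole box of objective functions of large depth. We follow Rothvoß and Sanità [17], who add one fractional point to a knapsack polytope whose weights are hard to approximate by short integral vectors. Since we need information about every intermediate closure, we give a short self-contained version of their argument.

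**Lemma 5.2.** *For $m\geqslant12$ there is a vector $\alpha\in[\frac12,1]^m$ such that $2^{m+11}\alpha$ is integral and*
$$\|b-\mu\alpha\|_1\geqslant\min\{\|b\|_1/2,\;2^{-11}m\}\qquad\text{for all }b\in\mathbb Z^m,\ |\mu|\leqslant2^m.$$

**Proof.** If $|\mu|\leqslant\frac12$, then $|b_i-\mu\alpha_i|\geqslant|b_i|/2$ for any $\alpha\in[\frac12,1]^m$. By symmetry, it remains to treat $\frac12\leqslant\mu\leqslant2^m$.

Choose $\tilde\alpha$ uniformly from $[\frac12,1]^m$. For fixed $\mu\geqslant\frac12$, the number $\mu\tilde\alpha_i$ is uniform on an interval of length at least $\frac14$. It is therefore within $2^{-9}$ of an integer with probability at most $2^{-6}$. The probability that this happens for at least $m/2$ indices is at most $2^m2^{-3m}$. There are at most $2^{m+11}$ multiples $\mu$ of $2^{-11}$ in $[\frac12,2^m]$, so some $\tilde\alpha$ avoids this event for all of them.

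Obtain $\alpha$ by rounding the entries of $\tilde\alpha$ up to multiples of $2^{-m-11}$. For arbitrary $\mu\in[\frac12,2^m]$, replacing $\alpha$ by $\tilde\alpha$ and $\mu$ by the nearest multiple of $2^{-11}$ changes each product $\mu\alpha_i$ by at most $2^{-10}$. So at least $m/2$ entries of $\mu\alpha$ have distance at least $2^{-10}$ from the integers. ∎

Let $n$ be so large that $m=\lfloor(n-26)/3\rfloor\geqslant2^{13}$, and let $\ell=m+12$. Define
$$w=(\alpha,\;2^{-\ell},2^{-\ell},\;2^{1-\ell},2^{1-\ell},\;\dots,\;1,1,\;0,\dots,0)\in[0,1]^n,$$
with $n-3m-26\leqslant2$ zeros at the end. Let $z=\frac12\mathbf e$, and let $v$ be the incidence vector of the first $m$ coordinates. Put
$$S=\{x\in\{0,1\}^n\mid wx\leqslant wz\},\qquad P=\operatorname{conv}\big(S\cup\{z+v/4\}\big).\tag{15}$$
Then $P_I=\operatorname{conv}S$. As before, $h$ denotes the support function of $P_I$.

**Lemma 5.3.** *If $y\in[-\frac12,\frac12]^m$ and $\alpha y=0$, then $z+(y,0)\in P_I$.*

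**Proof.** We construct a random point of $S$ with mean $z+(y,0)$. The point $\frac12\mathbf e+y$ lies in the polytope $\{x\in[0,1]^m\mid\alpha(x-\frac12\mathbf e)=0\}$, whose vertices have at most one fractional entry. Choosing a vertex at random and rounding this entry at random, we obtain $X\in\{0,1\}^m$ with mean $\frac12\mathbf e+y$ and $|\alpha(X-\frac12\mathbf e)|\leqslant1$. The number $r_0=-2^\ell\alpha(X-\frac12\mathbf e)$ is an integer with mean $0$ and $|r_0|\leqslant2^\ell$.

For $i=0,\dots,\ell-1$, let $s_i=0$ if $r_i$ is even, let $s_i$ be an independent random sign otherwise, and put $r_{i+1}=(r_i-s_i)/2$. Inductively $|r_i|\leqslant2^{\ell-i}$, so $s_\ell=r_\ell$ lies in $\{0,\pm1\}$. We have $r_0=\sum_{i=0}^\ell s_i2^i$. Since $r_0$ and $s_0,\dots,s_{\ell-1}$ have mean $0$, so does $s_\ell$.

Extend $X$ to $x\in\{0,1\}^n$ as follows. The two coordinates of weight $2^{i-\ell}$ are $(1,1)$ if $s_i=1$, and $(0,0)$ if $s_i=-1$. If $s_i=0$, they are $(1,0)$ or $(0,1)$ with equal probability. The coordinates of weight $0$ are chosen uniformly. Then $wx=wz$, and every new coordinate has mean $\frac12$. ∎

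**Lemma 5.4.** *Let $2^{-m}\leqslant\varepsilon\leqslant\frac14$. If $a\in\mathbb Z^n$ and $a(z+\varepsilon v)>h(a)$, then $av\geqslant2^{-12}m/\varepsilon$.*

**Proof.** Let $b$ consist of the first $m$ entries of $a$, so that $av=b\mathbf e$. By Lemma 5.3 and linear programming duality,
$$\varepsilon\,av>h(a)-az\geqslant\max\{by\mid\|y\|_\infty\leqslant\tfrac12,\ \alpha y=0\}=\tfrac12\min_{\mu\in\mathbb R}\|b-\mu\alpha\|_1.$$
Thus $av>0$, and for some $\mu$,
$$\|b-\mu\alpha\|_1<2\varepsilon\,av\leqslant av/2\leqslant\|b\|_1/2.$$
If $|\mu|\leqslant2^m$, Lemma 5.2 gives $2\varepsilon\,av>2^{-11}m$. Otherwise $av\geqslant|\mu|\,\alpha\mathbf e-av/2$, and so $av\geqslant2^mm/3\geqslant m/(3\varepsilon)$. ∎

**Theorem 5.5.** *There is a constant $\gamma\in(0,1)$ such that the following holds for all sufficiently large $n$ and all integers $0\leqslant t\leqslant\gamma n^2$. With respect to the polytope (15), every vector $c$ with*
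$$\|c-w\|_\infty\leqslant\gamma\,2^{-t/(\gamma n)}$$
*has depth greater than $t$.*

**Proof.** Put $\varepsilon_t=\frac14(1-2^{12}/m)^t$. For $t\leqslant2^{-14}m^2$ we have
$$\varepsilon_t\geqslant2^{-2-2^{13}t/m}\geqslant2^{-m}.\tag{16}$$
We show by induction that $y_t=z+\varepsilon_tv$ lies in $P^{(t)}$ for these $t$. This is clear for $t=0$. Suppose that $y_t\in P^{(t)}$, and let $a\in\mathbb Z^n$.

If $ay_t\leqslant h(a)$, then also $ay_{t+1}\leqslant h(a)$, because $y_{t+1}$ lies between $y_t$ and $z\in P_I$. Otherwise Lemma 5.4 gives
$$ay_t-ay_{t+1}=2^{12}\varepsilon_t\,av/m\geqslant1.$$
In both cases $ay_{t+1}\leqslant\lfloor\max_{x\in P^{(t)}}ax\rfloor$. Hence $y_{t+1}\in P^{(t+1)}$.

Now let $\|c-w\|_\infty\leqslant\varepsilon_t/10$. Since $n<5m$, every $x\in S$ satisfies
$$c(y_t-x)\geqslant w(y_t-x)-\|c-w\|_1\geqslant\varepsilon_t(m/2-n/10)>0.$$
So $c$ is not saturated with respect to $P^{(t)}$. By (16), the theorem holds for a sufficiently small $\gamma$. ∎

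**Corollary 5.6.** *Let $n$ be sufficiently large, and let $P$ range over the polytopes in $[0,1]^n$ with $P_I\neq\emptyset$.*

1. *For integers $t$ with $C_1n\leqslant t\leqslant\gamma n^2$, the supremum of the fraction of vectors in $[-1,1]^n$ that have depth greater than $t$ is $e^{-\Theta(t)}$.*
2. *For $2^{-n}\leqslant\sigma\leqslant1$, the supremum over $P$ and $c_0\in[-1,1]^n$ of the expected depth of a uniform point of $c_0+[-\sigma,\sigma]^n$ is $\Theta(n\log(2/\sigma))$.*

**Proof.** The upper bounds are those of Corollary 4.5. The box in Theorem 5.5, scaled by $\frac12$, lies in $[-1,1]^n$ and occupies a fraction $(\gamma/2)^n2^{-t/\gamma}$ of it. This proves the first part.

For the second part, suppose first that $\sigma\leqslant\gamma^2/2$. Take $c_0=w$ and apply Theorem 5.5 with $t=\lfloor\gamma n\log(\gamma/\sigma)\rfloor\leqslant\gamma n^2$. Every vector in $c_0+[-\sigma,\sigma]^n$ has depth at least $t+1\geqslant\frac12\gamma n\log(2/\sigma)$. If $\sigma>\gamma^2/2$, then $\log(2/\sigma)=O(1)$. In this case take $c_0=0$ and apply Proposition 5.1 with $r=\lfloor n/2\rfloor$. ∎

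## 6. Concluding Remarks

The exceptional event in the proof of Theorem 4.4 depends on $P$ only through $P_I$. The theorem therefore remains true if the set of feasible 0/1-points is fixed first and its relaxation in the cube is chosen after the objective function is known.

Our bounds concern the number of rounds, with all cuts added in each round. They do not give short cutting-plane proofs or an efficient algorithm. We have made no attempt to optimize the constants.

For polytopes with $2^{o(n)}$ integer points, Theorem 4.4 and Proposition 5.1 determine the worst possible typical depth up to a factor $1+o(1)$. For polytopes with exponentially many integer points they determine only its order. We do not know whether, for some $\epsilon>0$ and infinitely many $n$, there are polytopes in the cube for which most directions have depth at least $(1+\epsilon)n$.
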